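# Absolute continuity and singularity of continuous-state branching processes with immigration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two one-dimensional continuous-state branching processes with immigration (CBI), observed continuously from a common initial value. The branching and immigration mechanisms are arbitrary, except that they have no killing term. No moment, criticality or boundary condition is imposed, and explosion is allowed. We determine when one law is absolutely continuous with respect to the other on all finite time horizons. For positive initial values we also determine when there is absolute continuity or singularity on the infinite horizon, that is, contiguity or entire separation. The criteria are deterministic and rest on two explicit integral tests, one at zero and one at infinity. For multi-factor affine processes whose jump measures are finite with finite first moments, we characterize local absolute continuity from all interior initial values.

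## 1. Introduction

For probability measures $P,\tilde P$ with densities $g,\tilde g$, the Hellinger integrals
$$H_\lambda(P\|\tilde P)=\int g^\lambda\tilde g^{1-\lambda},\qquad \lambda\in(0,1),$$
measure how hard it is to tell $P$ from $\tilde P$. They vanish exactly when $P\perp\tilde P$, and they tend to $1$ as $\lambda\uparrow1$ exactly when $P\ll\tilde P$ (see e.g. Liese and Vajda [16]). For laws of stochastic processes, these two properties decide whether one trajectory identifies the model and whether a likelihood ratio exists.

Criteria in terms of the model parameters are known for processes with independent increments (Newman [19], Sato [20, Section 33]) and for one-dimensional diffusions (Cherny and Urusov [3], Mijatović and Urusov [18]). For general semimartingales there are the predictable criteria of Jacod and Mémin and of Kabanov, Liptser and Shiryaev; see [11, Chapter IV] and Criens and Glau [5]. These reduce the question to the finiteness of a random integral, which then remains to be decided.

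For CBI processes (Kawazu and Watanabe [14]) and the wider class of affine processes (Duffie, Filipović and Schachermayer [6]), several partial answers exist. Cheridito, Filipović and Yor [2] give sufficient conditions. Cheridito, Filipović and Kimmel [1] change the drift of affine diffusions under Feller's condition that the boundary is not attained. Kallsen and Muhle-Karbe [12] and Mayerhofer, Muhle-Karbe and Smirnov [17] study densities of exponentially affine form, and [17] characterizes when these are martingales. Esscher transforms are used in [9]. For such densities the relative change of the jump intensity does not depend on the state, and the boundary point zero plays no role. We know of no necessary and sufficient deterministic criterion for a general pair of CBI processes.

Our starting point is the work of Kammerer and Stummer [13]. They bound Hellinger integrals of Poisson Galton–Watson processes with immigration, deduce results on contiguity and entire separation, and pass to Feller diffusion limits with equal immigration. We treat the distinguishability question for the whole class of continuous-state limits. The goals are:

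**(G1)** to find the Lebesgue decomposition for any two one-dimensional CBI laws without killing, and with it the criteria for local absolute continuity and, for positive initial values, for contiguity and entire separation;

**(G2)** to put the resulting integral tests into closed form in the main cases;

**(G3)** to characterize local absolute continuity, from all interior initial values, for multi-factor affine processes whose jump measures are finite with finite first moments.

The new difficulty is that an observer cannot tell whether a jump was caused by branching or by immigration. A change of the immigration can therefore be hidden by the branching, to an extent that depends on the population size. In [13] the one-step Hellinger exponent is concave in the population size and is bounded by straight lines. Here we use more structure: the part of the information rate that is due to immigration is a *Laplace transform*. Its expectation is therefore explicit, and monotonicity turns expectations into almost sure statements.

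Two consequences have no counterpart for Feller diffusions. Processes with mutually singular immigration subordinators can hit zero and still have locally equivalent laws (Example 4.2). Critical processes with different immigration can have equivalent laws on the infinite horizon (Example 4.3).

Section 2 contains a predictable criterion in the form we need. Goal (G1) is reached in Section 3, whose main result is Theorem 3.2. Sections 4 and 5 deal with (G2) and (G3), and Section 6 with applications. The longer proofs are in the Appendix.

## 2. Process setup and a predictable criterion

We work in two settings.

**(CBI)** The state space is $D=[0,\infty)$, and the mechanisms are
$$\psi(u)=\kappa u+cu^2+\int_0^\infty\big(e^{-uz}-1+uz1_{\{z\le1\}}\big)\mu(dz),\qquad \phi(u)=\eta u+\int_0^\infty(1-e^{-uz})\,\nu(dz).$$
Here $\kappa\in\mathbb R$, $c,\eta\ge0$ and $\int(1\wedge z^2)\,d\mu+\int(1\wedge z)\,d\nu<\infty$. The process $X$ is the Feller process on $[0,\infty]$ with
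$$E_xe^{-uX_t}=\exp\Big\{-xv_t(u)-\int_0^t\phi(v_s(u))\,ds\Big\},\qquad \partial_tv_t=-\psi(v_t),\quad v_0(u)=u>0. \tag{2.1}$$
We put $v_t(0):=v_t(0+)$. The state $\infty$ is absorbing. It is reached at the explosion time $\zeta$, with $X_{\zeta-}=\infty$ on $\{\zeta<\infty\}$.

**(AJD)** The process $X$ is a conservative regular affine process on $D=\mathbb R_+^m\times\mathbb R^{d-m}$ in the sense of [6], and its jump measures are finite with finite first moments. Here $\zeta=\infty$.

In both settings $X$ is a semimartingale up to each $\tau_n=\inf\{t:|X_t|>n\}$. With $\chi(z)=z1_{\{|z|\le1\}}$, its generator is
$$Lg(x)=\langle b(x),\nabla g(x)\rangle+\tfrac12\operatorname{tr}\big(a(x)\nabla^2g(x)\big)+\int\big(g(x+z)-g(x)-\langle\chi(z),\nabla g(x)\rangle\big)K(x,dz),$$
where $b,a,K$ are affine in $x$. For (CBI), $b(x)=\eta-\kappa x+\int\chi\,d\nu$, $a(x)=2cx$ and $K(x)=\nu+x\mu$.

Let $P=P_x$ be the law of $X$ on path space and $\mathcal F_t=\sigma(X_s:s\le t)$ for $t\le\infty$. A tilde marks a second process in the same setting, with the same initial value and different parameters. We write $P\ll_{\rm loc}\tilde P$ if $P\ll\tilde P$ on $\mathcal F_t$ for all $t<\infty$. Our conventions are $0/0=0\cdot\infty=0$ and $y/0=\infty$ for $y>0$.

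Put $\Gamma g(x)=\langle\nabla g,(a+\tilde a)\nabla g\rangle(x)+\int(g(x+z)-g(x))^2(K+\tilde K)(x,dz)$. The *information rate* and its integral are
$$k(x)=\sup_{g\in C_c^\infty(\mathbb R^d)}\big\{2(L-\tilde L)g(x)-\Gamma g(x)\big\},\qquad A_t=\int_0^{t\wedge\zeta}k(X_s)\,ds. \tag{2.2}$$
Let $w(x,z)\in[-1,1]$ be a Borel version of $d(K-\tilde K)(x,\cdot)/d(K+\tilde K)(x,\cdot)$, with $w(x,0)=0$.

**Lemma 2.1.** *The function $k:D\to[0,\infty]$ is convex and lower semicontinuous. It is infinite at $x$ unless $a(x)=\tilde a(x)$ and $\int w^2\,d(K+\tilde K)(x)<\infty$. If these conditions hold, put $\delta(x)=b(x)-\tilde b(x)-\int\chi\,d(K-\tilde K)(x)$. Then*
$$k(x)=\int w^2\,d(K+\tilde K)(x)+\sup_{\xi\in\mathbb R^d}\frac{\langle\xi,\delta(x)\rangle^2}{2\langle\xi,a(x)\xi\rangle}. \tag{2.3}$$

The last term is finite exactly when $\delta(x)\in\operatorname{range}a(x)$. It then equals $\frac12\langle\delta,a^+\delta\rangle$, where $a^+$ is the pseudo-inverse.

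Call a jump at time $s<\zeta$ *revealing* if $|w(X_{s-},\Delta X_s)|=1$. Let $\mathcal N_t$ be the event that no revealing jump occurs up to time $t$, and put
$$G_t=\{A_t<\infty\}\cap\mathcal N_t .$$

**Theorem 2.2.** *In both settings and for every $t\in(0,\infty]$, the restrictions of $P$ and $\tilde P$ to $\mathcal F_t$ are equivalent on $G_t$ and singular on its complement. In particular, on $\mathcal F_t$ we have $P\ll\tilde P$ iff $P(G_t)=1$, and $P\perp\tilde P$ iff $P(G_t)=0$.*

**Remark 2.3.** The principle behind this theorem is classical [11, 5]. We give a proof because we need a version in which $A$ may jump to infinity, the jump kernels need not be equivalent, and $X$ may explode.

**Proof.** *Step 1: equivalence on $G_t$.* By symmetry it suffices to show $P\ll\tilde P$ there. At points where $k<\infty$ put
$$\vartheta=-a^+\delta,\qquad Y=\frac{1-w}{1+w}\ \text{ on }\{w>-1\},\qquad K^\perp=1_{\{w=-1\}}\tilde K,$$
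so that $\tilde K=YK+K^\perp$. By (2.3), each of
$$\langle\vartheta,a\vartheta\rangle,\qquad\int_{\{Y\le3\}}(Y-1)^2dK,\qquad\int_{\{Y>3\}}(Y-1)\,dK,\qquad K^\perp(x,\mathbb R^d)$$
is at most $4k(x)$. Moreover, for $g\in C_b^2$,
$$(\tilde L-L)g(x)=\langle\vartheta,a\nabla g\rangle(x)+\int\big(g(x+z)-g(x)\big)\big((Y-1)K+K^\perp\big)(x,dz). \tag{2.4}$$
Where $k=\infty$ put $\vartheta=0$, $Y=1$ and $K^\perp=0$.

Fix $\ell>0$ and let $T=\inf\{s:A_s\ge\ell\}$. Then $A_T\le\ell$ by left-continuity, so $k(X_s)<\infty$ for almost all $s<T\wedge\zeta$. Under $P$, let $N$ be the integral of $\vartheta(X_-)$ against the continuous martingale part of $X$, plus the compensated jump integral of $Y-1$, both stopped at $T\wedge\zeta$. By the bounds above, $N$ is the sum of an $L^2$-bounded martingale and a martingale of integrable variation. So $N$ converges and $[N]_\infty<\infty$. Also $\Delta N\ge-1$, with equality only at revealing jumps. Hence
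$$Z_s=\mathcal E(N)_s\exp\Big\{-\int_0^{s\wedge T\wedge\zeta}K^\perp(X_r,\mathbb R^d)\,dr\Big\}$$
is nonnegative, and $Z_t>0$ a.s. on $\mathcal N_t$, also for $t=\infty$.

Take finite times $t_1<\dots<t_r\le t$. Let $F=f(X_{t_1},\dots,X_{t_r})$, where $f\ge0$ is a finite linear combination of products of exponentials. For (CBI) we use the constant $1$ and the functions $e^{-ux}$, $u>0$. For (AJD) we use the functions $e^{i\langle u,x\rangle}$.

By the affine transform formula, $\tilde E[F\mid\mathcal F_s]$ has a version $M_s$ that is defined on every path. Between consecutive $t_i$ it has the form $h(s,X_s)$, where $h$ also depends on the earlier values $X_{t_i}$. The function $h$ is nonnegative, bounded, and $C^{1,2}$ with bounded space derivatives. It solves $(\partial_s+\tilde L)h=0$, and for (CBI) it is continuous at $x=\infty$.

Apply Itô's formula under $P$ and use (2.4). Up to $T\wedge\tau_n$, the product $ZM$ is a local martingale minus
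$$\int_0^\cdot Z_s\int h(s,X_s+z)\,K^\perp(X_s,dz)\,ds.$$
It is therefore a nonnegative supermartingale, and $E[Z_\sigma M_\sigma]\le\tilde EF$ for $\sigma=T\wedge\tau_n\wedge n\wedge t$. On $\{A_t<\ell\}$ we have $Z_\sigma M_\sigma\to Z_tF$ as $n\to\infty$. Fatou's lemma gives
$$E\big[FZ_t1_{\{A_t<\ell\}}\big]\le\tilde EF .$$
This extends to all bounded continuous $f\ge0$, by the Stone–Weierstrass theorem for (CBI) and by periodization and Fejér means for (AJD). By the monotone class theorem it extends to all $\mathcal F_t$-measurable $F\ge0$. Letting $\ell\to\infty$ proves $P\ll\tilde P$ on $G_t$.

*Step 2: singularity off $G_t$.* Jumps with $w=1$ do not occur under $\tilde P$, and jumps with $w=-1$ do not occur under $P$. It remains to treat $\{A_t=\infty\}$.

Let $g_1=0,g_2,\dots$ be dense in $C_c^\infty$ for the $C_b^2$-norm. Let $k_n$ be the maximum in (2.2) over $g_1,\dots,g_n$, so that $0\le k_n\uparrow k$. Let $i(x)$ be the first maximizing index, and put $d_n(x)=(L-\tilde L)g_{i(x)}(x)$. Then $2d_n\ge k_n$ and $2d_n(x)\ge\Gamma g_{i(x)}(x)$. Define
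$$C_s=\int_0^sd_n(X_r)\,dr,\qquad W_s=\sum_{i\le n}\int_0^s1_{\{i(X_{r-})=i\}}\big(dg_i(X_r)-\tilde Lg_i(X_r)\,dr\big).$$
The stochastic integral is computed under $(P+\tilde P)/2$, so that one version serves for both laws.

Stop at $\sigma=\inf\{s:C_s\ge\ell\}\wedge\tau_n\wedge n\wedge t$. Then $W$ is a $\tilde P$-martingale and $W-C$ is a $P$-martingale, each with predictable quadratic variation at most $2\ell$. By Chebyshev's inequality,
$$\tilde P(W_\sigma\ge\ell/2)\le8/\ell,\qquad P(C_\sigma=\ell,\ W_\sigma<\ell/2)\le8/\ell .$$
On $\{A_t=\infty\}$ we have $C_\sigma=\ell$ for all large $n$. Letting $n\to\infty$ and then $\ell\to\infty$ shows that $1_{\{A_t=\infty\}}P\perp\tilde P$. ∎

## 3. Detailed analysis for CBI processes

Sections 3 and 4 concern the setting (CBI). Put
$$\rho=\sup\{u\ge0:\psi(u)\le0\}\in[0,\infty],\qquad T_0=\inf\{t\ge0:X_t=0\}.$$
If $\psi\not\equiv0$, then $\rho>0$ means supercriticality. We use the following known facts. For (F1)–(F3) see [14] and [15, Chapter 12]. For (F4) see Foucart and Uribe Bravo [10] and Duhalde, Foucart and Ma [7, Proposition 3 and Corollary 7].

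**(F1)** For $x>0$, explosion has positive probability iff $\int_{0+}du/|\psi(u)|<\infty$. Otherwise $v_t(0)\equiv0$.

**(F2)** Let $\phi\equiv0$ and $x>0$. Then a.s. $\{\int_0^\zeta X_s\,ds<\infty\}=\{X_t\to0\}$, and this event has probability $e^{-\rho x}$. On its complement $X_t\to\infty$, unless $\psi\equiv0$.

**(F3)** The law $P_x$ is that of the sum of two independent processes: one without immigration started at $x$, and one with immigration started at $0$.

**(F4)** For $x>0$, we have $P_x(T_0<\infty)>0$ iff
$$\rho<\infty\quad\text{and}\quad\int_{\rho+1}^\infty\exp\Big\{\int_{\rho+1}^u\frac{\phi(y)}{\psi(y)}\,dy\Big\}\frac{du}{\psi(u)}<\infty. \tag{H}$$

### 3.1 Analysis of the information rate

Let $p,\tilde p,q,\tilde q$ be the densities of $\mu,\tilde\mu,\nu,\tilde\nu$ with respect to a $\sigma$-finite measure $\pi$. Put $p_\pm=p\pm\tilde p$ and $q_\pm=q\pm\tilde q$. Nothing below depends on the choice of $\pi$.

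**Definition 3.1.** The two processes are *compatible* if

- (C1) $c=\tilde c$;
- (C2) $\displaystyle\int\frac{p_-^2+q_-^2}{p_++q_+}\,d\pi<\infty$;
- (C3) in case $c=0$, both $\delta_0:=\eta-\tilde\eta$ and $\delta_1:=\tilde\kappa-\kappa-\int_{(0,1]}z\,p_-\,d\pi$ vanish.

The integral in $\delta_1$ converges by (C2) and the Cauchy–Schwarz inequality. For a compatible pair, (2.3) becomes
$$k(x)=\int\frac{(q_-+xp_-)^2}{q_++xp_+}\,d\pi+\frac{(\delta_0+x\delta_1)^2}{4cx},\qquad x\ge0. \tag{3.1}$$
This is finite and continuous on $(0,\infty)$.

Conversely, suppose that $k$ is finite at two points. By convexity it is finite at two positive points $x_1,x_2$. Lemma 2.1 gives (C1). It also gives (C2), because $p_-$ and $q_-$ are linear combinations of the $q_-+x_ip_-$, and the $q_++x_ip_+$ are comparable to $p_++q_+$. If $c=0$, it gives $\delta_0+x_i\delta_1=0$ for $i=1,2$, which is (C3). We have shown:

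**(p-i)** For an incompatible pair, $k$ is finite at no more than one point.

For a compatible pair, separate the contributions of immigration and branching:
$$j(x)=\int\frac{q_-^2}{q_++xp_+}\,d\pi+\frac{\delta_0^2}{4cx},\qquad j_1(x)=\int\frac{p_-^2}{q_++xp_+}\,d\pi+\frac{\delta_1^2}{4cx}.$$
For $x>0$ the numbers $\sqrt{k(x)}$, $\sqrt{j(x)}$ and $x\sqrt{j_1(x)}$ satisfy the triangle inequalities, and $k(0)=j(0)$. The function $j$ is nonincreasing and $xj_1(x)$ is nondecreasing. Finally, $j_1(1)=0$ iff $\psi=\tilde\psi$. These observations give:

**(p-ii)** On $[0,1]$ we have $k\le2j+2j_1(1)$ and $j\le2k+2j_1(1)$.

**(p-iii)** If $\psi=\tilde\psi$, then $k=j>0$. If $\psi\ne\tilde\psi$, then $\liminf_{x\to\infty}k(x)/x>0$. If $\phi\equiv\tilde\phi\equiv0$, then $k(x)=j_1(1)\,x$.

The key property follows from $1/(x+r)=\int_0^\infty e^{-u(x+r)}du$.

**(p-iv)** We have $j(x)=\int_{[0,\infty)}e^{-ux}J(du)$ for $x\ge0$. The measure $J$ has an atom of mass $j_\infty$ at $0$ and the density $\gamma$ on $(0,\infty)$, where
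$$j_\infty=\int_{\{p_+=0\}}\frac{q_-^2}{q_+}\,d\pi,\qquad\gamma(u)=\frac{(\eta-\tilde\eta)^2}{4c}+\int_{\{p_+>0\}}\frac{q_-^2}{p_+}\,e^{-uq_+/p_+}\,d\pi. \tag{3.2}$$

The measure $J$ is finite on bounded sets. If $\phi\ne\tilde\phi$, it charges every neighbourhood of $0$.

### 3.2 The integral tests and the Lebesgue decomposition

Fix any $\theta>0$, with $\theta<\rho$ if $\rho>0$. Define
$$R_0(u)=\int_0^\infty e^{-t-\int_0^t\phi(v_s(u))ds}\,dt\quad(u>0),\qquad R_\infty(u)=\int_0^\infty e^{-\int_0^t\phi(v_s(u))ds}\,1_{\{v_t(u)\le\theta\}}\,dt\quad(0\le u\le\theta).$$
Both functions are explicit in the mechanisms. If $\psi(u)\ne0$, the substitution $v=v_t(u)$ gives
$$R_0(u)=\int_\rho^u\exp\Big\{-\int_v^u\frac{1+\phi(y)}{\psi(y)}dy\Big\}\frac{dv}{\psi(v)},\qquad R_\infty(u)=\int_{\theta\wedge\rho}^u\exp\Big\{-\int_v^u\frac{\phi(y)}{\psi(y)}dy\Big\}\frac{dv}{\psi(v)}. \tag{3.3}$$
For $\psi\equiv0$ they equal $1/(1+\phi(u))$ and $1/\phi(u)$. The two tests are
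$$\int_1^\infty R_0(u)\,\gamma(u)\,du<\infty, \tag{T0}$$
$$\int_{[0,\theta]}R_\infty(u)\,J(du)<\infty. \tag{T∞}$$

Together with Theorem 2.2, the next result gives the Lebesgue decomposition.

**Theorem 3.2.** *Consider two different CBI processes with a common initial value $x\ge0$.*

*(a) If they are incompatible, then $A_t=\infty$ on every path that is not constant on $[0,t)$.*

*(b) Suppose they are compatible. Let $S=S_0\wedge S_\infty$, where*
$$S_0=\begin{cases}T_0&\text{if (T0) fails},\\ \infty&\text{otherwise,}\end{cases}\qquad S_\infty=\begin{cases}\zeta&\text{if }\psi\ne\tilde\psi,\\ \infty&\text{otherwise.}\end{cases}$$
*Then $P_x$-a.s., $A_t<\infty$ for $t<S$ and $A_t=\infty$ for $t>S$.*

*(c) If they are compatible, then $P_x$-a.s. $\{A_\infty<\infty\}=\{S=\infty\}\cap\Omega_\infty$, where*
$$\Omega_\infty=\begin{cases}\{X_t\to0\}&\text{if }\phi\equiv\tilde\phi\equiv0,\\ \{X_t\to\infty\}&\text{if }\psi=\tilde\psi\text{ and (T∞) holds},\\ \emptyset&\text{otherwise.}\end{cases}$$

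Exploding paths belong to $\{X_t\to\infty\}$. In the two corollaries below we exclude the trivial case in which $X$ is $P_x$-a.s. constant.

**Corollary 3.3.** *For $x\ge0$, we have $P_x\ll_{\rm loc}\tilde P_x$ iff all of the following hold.*

1. *The processes are compatible, and $\mu+\nu\ll\tilde\mu+\tilde\nu$.*
2. *If $x=0$ or (H) holds, then (T0) holds. If in addition $\lim_{u\to\infty}R_0(u)>0$, then also $\nu\ll\tilde\nu$.*
3. *If $\int_{0+}du/|\psi(u)|<\infty$, then $\psi=\tilde\psi$.*

### 3.3 Asymptotic distinguishability

Consider the sequences $(P_x|_{\mathcal F_n})$ and $(\tilde P_x|_{\mathcal F_n})$. The first is contiguous to the second iff $P_x\ll\tilde P_x$ on $\mathcal F_\infty$. They are entirely separated iff $P_x\perp\tilde P_x$ on $\mathcal F_\infty$. Both statements follow by approximating sets in $\mathcal F_\infty$ by sets in $\mathcal F_n$.

**Corollary 3.4.** *Let $x>0$.*

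*(a) Two different CBI processes are entirely separated, except exactly when they are compatible and either*

- *(E) $\phi\equiv\tilde\phi\equiv0$ and $\rho<\infty$, or*
- *(G) $\psi=\tilde\psi$ and (T∞) holds.*

*(b) Contiguity holds iff $P_x\ll_{\rm loc}\tilde P_x$ and either (E) holds with $\rho=0$, or (G) holds with $\phi\not\equiv0$ or $\rho=\infty$.*

In case (E) the information stays finite because the population dies out. This is the analogue of the non-immigration result in [13, Section 3.4]. In case (G) it stays finite because the population outgrows the difference in immigration.

## 4. Closed-form criteria

In two main cases the tests are logarithmic moment conditions on the same finite measure $\omega=\dfrac{q_-^2}{p_++q_+}\,\pi$.

**Proposition 4.1.** *Let the two CBI processes be compatible.*

*(a) If $\eta\ne\tilde\eta$, then (T0) fails. If $\eta=\tilde\eta>c$, then (T0) holds iff $\int\log^+(p_+/q_+)\,d\omega<\infty$.*

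*(b) Suppose $-\infty<\psi'(0+)<0$ and $\int\log^+z\,\nu(dz)<\infty$. Then (T∞) holds iff $\int\log^+(q_+/p_+)\,d\omega<\infty$.*

**Example 4.2 (a threshold below Feller's).** Let $1<\alpha<2$, $0<\beta<1$ and $c,\eta,s,\tilde s>0$ with $s\ne\tilde s$. Take
$$\psi(u)=\tilde\psi(u)=\kappa u+cu^2+u^\alpha,\qquad\phi(u)=\eta u+su^\beta,\qquad\tilde\phi(u)=\eta u+\tilde su^\beta .$$
The two immigration subordinators have singular laws on every time interval.

Put $\varkappa=\beta/(\alpha-\beta)$. Condition (C2) reads $\int_0^1z^{\alpha-2\beta-1}dz<\infty$, that is, $\varkappa<1$. In that case (3.2) gives $\gamma(u)=Cu^{\varkappa-1}$. The function $(1+\phi(u))/\psi(u)-\eta/(cu)$ is integrable at infinity. So (3.3) gives $R_0(u)\asymp u^{-\min(1,\eta/c)}$, with an extra factor $\log u$ if $\eta=c$. Also, (H) holds iff $\eta<c$.

By Corollary 3.3, for every $x\ge0$ the two laws are locally equivalent iff
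$$\frac\beta{\alpha-\beta}<\min\Big\{1,\frac\eta c\Big\}.$$
For $\varkappa c<\eta<c$ the processes can hit zero, and the laws remain equivalent afterwards.

**Example 4.3 (critical processes).** Let $x>0$, $c>0$, $s\ge0$, $0<\beta<1$ and $\eta\ne\tilde\eta$. Take
$$\psi(u)=\tilde\psi(u)=cu^2,\qquad\phi(u)=\eta u+su^\beta,\qquad\tilde\phi(u)=\tilde\eta u+su^\beta .$$
Here $\gamma$ is a positive constant and (T0) fails. So the laws are locally equivalent iff $\eta,\tilde\eta\ge c$. We have $v_t(u)=u/(1+cut)$.

For $s=0$ this gives $R_\infty(u)\ge\varepsilon/u$, so the processes are entirely separated. This is the known result for squared Bessel processes [3].

For $s>0$, as $u\downarrow0$,
$$R_\infty(u)\le\frac1{cu}\int_0^\infty\exp\Big\{-\frac{su^{\beta-1}}{c(1-\beta)}\big((1+y)^{1-\beta}-1\big)\Big\}dy=O(u^{-\beta}).$$
Hence (T∞) holds. If $\eta,\tilde\eta\ge c$, the two laws are equivalent on $\mathcal F_\infty$.

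## 5. Multi-factor affine jump diffusions

We now work in the setting (AJD). Let $b^\circ=b-\int\chi\,dK$ be the drift between jumps, so that $\delta=b^\circ-\tilde b^\circ$. The admissibility conditions of [6] give
$$a(x)=a^0+\sum_{i\le m}x_ia^i,\qquad K(x)=\nu+\sum_{i\le m}x_i\mu_i,$$
with positive semidefinite matrices $a^i$ and measures $\nu,\mu_i$ on $D\setminus\{0\}$. For $i,l\le m$ they also give
$$a_{il}(x)=2c_ix_i1_{\{i=l\}},\qquad b_i^\circ(x)=\eta_i+\sum_{l\le m}\beta_{il}x_l,$$
where $c_i,\eta_i\ge0$ and $\beta_{il}\ge0$ for $l\ne i$.

For $V\subseteq\{1,\dots,m\}$, let $D_V$ be the set of points whose vanishing coordinates among the first $m$ are exactly those in $V$. Thus $D_\emptyset$ is the interior of $D$. Call $V$ *accessible* if
$$c_i>0\ \text{ for all }i\in V\qquad\text{and}\qquad\sum_{i\in V}\frac{\eta_i}{c_i}<1 .$$
Call $V$ *sticky* if it is accessible and $b_i^\circ=0$ on $D_V$ for all $i\in V$. The empty set has both properties.

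**Theorem 5.1.** *In the setting (AJD), we have $P_x\ll_{\rm loc}\tilde P_x$ for all $x\in D_\emptyset$ iff all of the following hold.*

1. *$a=\tilde a$.*
2. *For every accessible $V$ and all $y\in D_V$: $\ b^\circ(y)-\tilde b^\circ(y)\in\operatorname{range}a(y)$.*
3. *For every sticky $V$: $\ \nu+\sum_{i\le m,\,i\notin V}\mu_i\ll\tilde\nu+\sum_{i\le m,\,i\notin V}\tilde\mu_i$.*

The range of $a$ is constant on each $D_V$, so condition 2 consists of finitely many linear constraints. Under Feller's condition $\eta_i\ge c_i$ for all $i$, only $V=\emptyset$ is accessible. This is the situation of [1].

For an intermediate case, let $X^1,X^2$ be independent Feller diffusions with $\eta_i<c_i$. Let $dX^3=\lambda\,dt+\sqrt{X^1+X^2}\,dW$ with an independent Brownian motion $W$. Each factor can hit zero. Nevertheless, different values of $\lambda$ give locally equivalent laws from all interior points iff $\eta_1/c_1+\eta_2/c_2\ge1$.

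For several factors we make no claim about infinite jump activity or the infinite horizon.

## 6. Applications

Consider testing the hypothesis $\tilde P_x$ against the alternative $P_x$ from one CBI trajectory on $[0,t]$. Assume that $x>0$ and that the process is not a.s. constant.

In Bayesian decision making with positive prior-weighted losses $\Lambda,\tilde\Lambda$, the Bayes risk is the total mass of $(\Lambda P_x)\wedge(\tilde\Lambda\tilde P_x)$ on $\mathcal F_t$. As $t\to\infty$, this risk and the Hellinger integrals decrease to their values on $\mathcal F_\infty$. Their limits are therefore positive exactly for the compatible pairs of type (E) or (G) in Corollary 3.4.

In particular, if at least one of the processes has immigration, different branching mechanisms can always be told apart. If the branching mechanisms agree and the pair is compatible, a consistent test exists iff (T∞) fails.

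In the Neyman–Pearson framework, Theorem 2.2 shows that the minimal type II error tends to $P_x(G_t)$ as the level tends to zero.

For changes of measure in interest-rate models, apply Corollary 3.3 in both directions. This lists all non-constant CBI laws that are locally equivalent to a given one. Theorem 5.1 does the same within the class (AJD), for equivalence from all interior initial values.

## Appendix A. Proofs and auxiliary lemmas

### A.1 Proof for Section 2

**Proof of Lemma 2.1.** Substitute $f=g(x+\cdot)-g(x)$ in (2.2). The resulting class of functions $f$ does not depend on $x$. For fixed $f$ the expression in braces is affine in $x$. Hence $k$ is convex and lower semicontinuous.

If $\int w^2\,d(K+\tilde K)=\infty$, then functions $f\in C_c^\infty(\mathbb R^d\setminus\{0\})$ already give $k(x)=\infty$.

Let $\varphi\in C_c^\infty$ equal $1$ near $0$. For $f(z)=r\langle\xi,z\rangle^2\varphi(z/\varepsilon)$, the expression tends to $2r\langle\xi,(a-\tilde a)\xi\rangle$ as $\varepsilon\downarrow0$. Since $r$ and $\xi$ are arbitrary, $k(x)=\infty$ if $a(x)\ne\tilde a(x)$.

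In the remaining case the expression equals
$$2\langle\xi,\delta\rangle-2\langle\xi,a\xi\rangle+\int(2fw-f^2)\,d(K+\tilde K),\qquad\xi=\nabla f(0).$$
The pairs $(\nabla f(0),f)$ are dense in $\mathbb R^d\times L^2(K+\tilde K)$. To see this, add $\langle\xi,z\rangle\varphi(z/\varepsilon)$ to functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$. So we may maximize over $\xi$ and $f$ separately, which gives (2.3). ∎

### A.2 Tool and proofs for Section 3

The next lemma combines the Kac–Khasminskii moment bound with the Paley–Zygmund inequality. A related moment argument for diffusions appears in [4]. For perpetual integrals of monotone functions of Lévy processes, see [8].

**Lemma A.1.** *Let $J'\ne0$ be a finite measure on $[0,\infty)$. Put $f(x)=\int e^{-ux}J'(du)$ for $x<\infty$ and $f(\infty)=0$. Let $B_t=\int_0^tf(X_s)\,ds$ and $U_t(x)=E_xB_t$.*

*(a) For $0<t<\infty$, we have $P_x\big(B_t\ge U_t(x)/2\big)\ge U_t(x)/(8U_t(0))$.*

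*(b) If $\phi\not\equiv0$, $X$ does not explode and $U_\infty(0)=\infty$, then $B_\infty=\infty$ $P_x$-a.s. for every $x$.*

*(c) If $U_\infty(0)<\infty$, then $P_x$-a.s. $B_\infty<\infty$ and $X_t\to\infty$. Moreover $P_x(T_0=\infty)>0$ for $x>0$.*

**Proof.** By (2.1),
$$U_t(x)=\int J'(du)\int_0^te^{-xv_s(u)}\,e^{-\int_0^s\phi(v_r(u))dr}\,ds, \tag{A.1}$$
which is nonincreasing in $x$.

(a) The Markov property gives
$$E_xB_t^2=2E_x\int_0^tf(X_s)\,U_{t-s}(X_s)\,ds\le2U_t(x)U_t(0).$$
Now apply the Paley–Zygmund inequality.

(b) Since $\phi$ is concave and increasing, $\phi(v)\ge\phi(1)(1\wedge v)$. Hence $1-e^{-xv}\le C_x\phi(v)$ with $C_x=(1\vee x)/\phi(1)$. Inserting this into (A.1) gives
$$U_t(0)-U_t(x)\le C_x\,J'([0,\infty))\qquad\text{for all }t.$$
So $U_t(x)\to\infty$ and $U_t(x)/U_t(0)\to1$. By (a), $P_x(B_\infty=\infty)\ge1/8$ for every finite $x$. Since $f$ is bounded, this event is shift invariant. Lévy's zero–one law now gives
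$$1_{\{B_\infty=\infty\}}=\lim_nP_{X_n}(B_\infty=\infty)\ge1/8\quad\text{a.s.}$$

(c) The function $U_\infty$ is bounded, continuous and positive on $[0,\infty)$. It is strictly decreasing: otherwise $v_s(u)$ would vanish almost everywhere in (A.1), forcing $U_\infty(0)=\infty$. We have $U_\infty(X_t)=E_x[B_\infty\mid\mathcal F_t]-B_t\to0$, so $X_t\to\infty$. The strong Markov property gives $P_x(T_0<\infty)\le U_\infty(x)/U_\infty(0)<1$. ∎

**Proof of Theorem 3.2.** Part (a) follows from (p-i) and the right-continuity of paths.

*Part (b), behaviour at zero.* By quasi-left-continuity, on each interval $[0,t]$ with $t<T_0\wedge\zeta$ the path stays in a compact subset of $(0,\infty)$. So $A_t<\infty$ for such $t$.

Put $j^0(x)=\int_1^\infty e^{-ux}\gamma(u)\,du$. Then $j-j^0$ is bounded, and
$$E_x\int_0^\infty e^{-t}j^0(X_t)\,dt\le\int_1^\infty R_0(u)\gamma(u)\,du,$$
with equality for $x=0$. If (T0) holds, then (p-ii) gives $A_t<\infty$ for all $t<\zeta$.

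Suppose (T0) fails. By (2.1), $s\mapsto E_0j^0(X_s)$ is nonincreasing. Hence $E_0\int_0^tj^0(X_s)\,ds=\infty$ for every $t>0$. Apply Lemma A.1(a) with $x=0$ and $J'=J|_{[1,n]}$, and let $n\to\infty$. This gives
$$P_0\Big(\int_0^tj^0(X_s)\,ds=\infty\Big)\ge\frac18\qquad\text{for all }t>0 .$$
By Blumenthal's zero–one law these probabilities equal $1$. By (p-ii) and the strong Markov property, $A_t=\infty$ for $t>T_0$.

*Part (b), behaviour at explosion.* If $\psi=\tilde\psi$, then $k$ is bounded on $[1,\infty)$. So explosion does not make $A$ infinite.

If $\psi\ne\tilde\psi$, by (p-iii) it suffices to show that $\int_0^\zeta X_s\,ds=\infty$ on $\{\zeta<\infty\}$. Stop when $\int_0^\cdot(1+X_s)\,ds$ reaches $n$. Before that time and before $\zeta$, the drift has bounded variation, the martingale part with jumps at most $1$ is $L^2$-bounded, and the number of larger jumps has finite mean. So $X$ stays bounded there. As $n$ is arbitrary, the claim follows.

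*Part (c), Case 1: $\phi\equiv\tilde\phi\equiv0$.* Here $A_\infty=j_1(1)\int_0^\zeta X_s\,ds$ with $j_1(1)>0$, and (T0) holds trivially. The claim is (F2).

*Case 2: $\psi\ne\tilde\psi$, and $\phi,\tilde\phi$ do not both vanish.* We must show $A_\infty=\infty$ a.s. By (b), only $\{\zeta=\infty\}$ needs attention.

Put $\underline k(x)=1\wedge\inf_y\{k(y)+|x-y|\}$ and $\underline k(\infty)=1$. By (p-iii) this function is continuous on $[0,\infty]$. It is at most $k$, and it has the same zeros because $k$ is lower semicontinuous. By the Feller property, $h(x)=E_x\int_0^1\underline k(X_s)\,ds$ is continuous on $[0,\infty]$.

Suppose $h(x)=0$. By (3.1), $k$ has at most one zero, since two zeros would force equal parameters. So $x$ is that zero and $X$ is $P_x$-a.s. constant. Then $b(x)$, $a(x)$ and $K(x)$ vanish. Since $k(x)=0$, so do $\tilde b(x)$, $\tilde a(x)$ and $\tilde K(x)$.

For $x=0$ this says $\phi\equiv\tilde\phi\equiv0$. For $x>0$ it says that $c$ and all four Lévy measures vanish, and then (C3) forces equal parameters. Both possibilities are excluded.

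Hence $\min h>0$. The strong law for martingales with bounded increments gives $\int_0^\infty\underline k(X_s)\,ds=\infty$ a.s., as required.

*Case 3: $\psi=\tilde\psi$.* Now $k=j$. Take $J'=J|_{[0,\theta]}\neq 0$ in Lemma A.1. Then $f\le j$. For $x\ge1$,
$$j(x)-f(x)\le e^{-\theta(x-1)}j(1)\qquad\text{and}\qquad f(x)\ge e^{-\theta x}J([0,\theta]),$$
so $j\le Cf$ on $[1,\infty)$. In view of (b), it suffices to prove that a.s.
$$\{B_\infty<\infty\}=\Omega_\infty. \tag{A.2}$$
If explosion is possible, then $R_\infty\le\int_0^\theta dv/|\psi(v)|<\infty$. So failure of (T∞) excludes explosion.

First let $\phi\not\equiv0$. For $u\le\theta$, once $v_t(u)$ exceeds $\theta$ it stays above $\theta$. Therefore
$$\int R_\infty\,dJ'\le U_\infty(0)\le\int R_\infty\,dJ'+\frac{J([0,\theta])}{\phi(\theta)} . \tag{A.3}$$
So (T∞) is equivalent to $U_\infty(0)<\infty$, and (A.2) follows from Lemma A.1(b),(c).

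Now let $\phi\equiv0$. If $\rho=0$ or $\psi\equiv0$, then $R_\infty\equiv\infty$ and the paths are bounded, so both sides of (A.2) are null. Otherwise $X_t$ tends to $0$ or to $\infty$, and $R_\infty(u)=\int_u^\theta dv/|\psi(v)|$ for $0<u\le\theta$, with $R_\infty(0)=R_\infty(0+)$. On $\{X_t\to0\}$ clearly $B_\infty=\infty$.

Suppose (T∞) fails. By convexity, $v/|\psi(v)|$ is bounded on $(0,\theta]$. By (3.3), the integral in (T∞) therefore still diverges if $R_\infty$ is formed with the immigration mechanism $\phi^*(u)=u$ and $J$ is kept fixed. Let $X^*$ have the mechanisms $(\psi,\phi^*)$. By (A.3) and Lemma A.1(b), $\int_0^\infty f(X_t^*)\,dt=\infty$ a.s. By (F3) we may take $X^*\ge X$. Since $f$ is nonincreasing, $B_\infty=\infty$ a.s.

Suppose (T∞) holds. For $0<v\le\theta$, Dynkin's formula for $e^{-vx}$ gives
$$E_x\int_0^\zeta X_te^{-vX_t}\,dt\le\frac1{|\psi(v)|}.$$
Multiply by $J([0,v])$ and integrate over $(0,\theta)$. By Fubini's theorem,
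$$E_x\int_0^\zeta\Big(f(X_t)-J([0,\theta])\,e^{-\theta X_t}\Big)dt\le\int R_\infty\,dJ'<\infty .$$
The integrand is nonnegative. Also $e^{-\theta x}=o(f(x))$ as $x\to\infty$, because $J([0,\theta/2])>0$. So $B_\infty<\infty$ on $\{X_t\to\infty\}$, which proves (A.2). ∎

**Proof of Corollary 3.3.** By Theorem 2.2 we must decide whether $P_x(G_t)=1$ for all finite $t$.

By Theorem 3.2, (F1) and (F4), all $A_t$ are a.s. finite iff the pair is compatible, condition 3 holds, and (T0) holds whenever zero can be visited.

The expected number of revealing jumps is $E_x\int_0^\zeta K\big(X_s,\{w(X_s,\cdot)=1\}\big)\,ds$. At a positive state the integrand vanishes iff $\mu+\nu\ll\tilde\mu+\tilde\nu$. At zero it vanishes iff $\nu\ll\tilde\nu$.

A non-constant process spends positive expected time in $(0,\infty)$. It spends positive expected time at zero iff zero can be visited and
$$\lim_{u\to\infty}R_0(u)=E_0\int_0^\infty e^{-t}1_{\{X_t=0\}}\,dt>0 .$$
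Combining these statements gives conditions 1–3. ∎

**Proof of Corollary 3.4.** Contiguity means $P_x(G_\infty)=1$. By Theorem 3.2 this is equivalent to $P_x\ll_{\rm loc}\tilde P_x$ together with $P_x(\Omega_\infty)=1$. So (b) follows from (F2), (A.3) and Lemma A.1(c).

For (a), note that a Markov process that is not a.s. constant stays constant forever with probability zero. By Theorem 3.2 and (F2), $P_x(G_\infty)=0$ unless the pair is compatible and (E) or (G) holds. It remains to show that $P_x(G_\infty)>0$ in these two cases. Away from zero, the revealing jumps are $P_x$-a.s. those with size in $Q=\{\tilde p+\tilde q=0\}$.

*Case (E).* By (C2), $\mu(Q)<\infty$. If $\mu(Q)=0$, then $P_x(G_\infty)=e^{-\rho x}>0$. Otherwise the function $\psi(u)-\int_Qe^{-uz}\mu(dz)$ is negative at $0$ and tends to infinity, so it has a root $u^*>0$. By Itô's formula, $e^{-u^*X_t}1_{\mathcal N_t}$ is a bounded martingale. Its limit is $1_{G_\infty}$, so $P_x(G_\infty)=e^{-u^*x}>0$.

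*Case (G).* Here $\mu(Q)=0$ and $\nu(Q)\le j_\infty<\infty$. If there is no explosion, then $R_\infty(0)=\infty$, and (T∞) forces $j_\infty=0$. So $G_\infty$ a.s. contains $\{T_0=\infty,\ X_t\to\infty\}$. This event has positive probability, by Lemma A.1(c) if $\phi\not\equiv0$ and by (F2) if $\phi\equiv0$.

If explosion is possible, use (F3). For some $t$, the first summand explodes before $t$ with positive probability, and then it never visits zero. It has no jumps with size in $Q$. Independently, the second summand has no such jump before $t$ with probability at least $e^{-t\nu(Q)}$. The two summands a.s. do not jump simultaneously. So $G_\infty$ occurs on the intersection of these two events. ∎

### A.3 Proof for Section 4

**Proof of Proposition 4.1.** Put $r=q_+/p_+$. By (3.2),
$$\gamma(u)=\frac{(\eta-\tilde\eta)^2}{4c}+\int_{\{r<\infty\}}(1+r)e^{-ur}\,d\omega,\qquad j_\infty=\omega(r=\infty).$$

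(a) Both $-\psi(v)$ and $\phi(v)$ are at most $C(1+v)$. So $\phi(v_s(u))\le C'u$ for $s\le1\le u$, and hence $R_0(u)\ge\varepsilon/u$ for $u\ge1$. If $\eta\ne\tilde\eta$, then $\gamma$ is bounded below, and (T0) fails.

Let $\eta=\tilde\eta>c$. Choose $c'\in(c,\eta)$ and $u_0$ such that $\psi(v)\le c'v^2$ for $v\ge u_0$. For $u\ge2u_0$ and $s\le s_0:=1/(2c'u_0)$, comparison of the differential equations gives $v_s(u)\ge u/(1+c'us)$. Therefore
$$R_0(u)\le\int_0^\infty e^{-t}\big(1+c'u(t\wedge s_0)\big)^{-\eta/c'}dt=O(1/u).$$
So (T0) means $\int_1^\infty\gamma(u)\,du/u<\infty$. The claim follows from $(1+r)\int_1^\infty e^{-ur}\,du/u=\log^+(1/r)+O(1)$.

(b) On $(0,\theta]$ we have $|\psi(v)|\asymp v$. The logarithmic moment gives $\int_0^\theta\phi(v)\,dv/v<\infty$. By (3.3), $R_\infty(u)\asymp\log(\theta/u)$, and $R_\infty(0)=\infty$. The claim follows from $(1+r)\int_0^\theta e^{-ur}\log(\theta/u)\,du\asymp1+\log^+r$. ∎

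### A.4 Proof for Section 5

**Proof of Theorem 5.1.** Let $V\ne\emptyset$ have $c_i>0$ for all $i\in V$. Put
$$r(x)=\sum_{i\in V}\frac{x_i}{c_i},\qquad\beta_V(x)=\sum_{i\in V}\frac{b_i^\circ(x)}{c_i}.$$
The process $r_t=r(X_t)$ has nonnegative jumps and drift $\beta_V(X_t)$. Its continuous martingale part has quadratic variation $2\int r_s\,ds$. Let $T$ be the first time at which $r_t$ or $r_{t-}$ vanishes. For $t<T$,
$$\log r_t=\log r_0+M_t+\int_0^t\frac{\beta_V(X_s)-1}{r_s}\,ds+(\text{nonnegative jumps}), \tag{A.4}$$
where $M$ is a continuous local martingale with $\langle M\rangle_t=2\int_0^tds/r_s$.

*Sufficiency.* Let $x\in D_\emptyset$. We first show that for inaccessible $V$, the sum $\sum_{i\in V}X^i$ stays away from zero on bounded time intervals.

If $c_i=0$ for some $i\in V$, then $X_t^i\ge x_ie^{\beta_{ii}t}$. Otherwise $\beta_V\ge1-Cr$, and we use McKean's argument. By (A.4), $M_t\le\log(r_t/r_0)+Ct$. On $\{T<\infty\}$, $M$ is thus bounded above on $[0,T)$, so it has a finite limit. Then $\log r$ is bounded below on $[0,T)$, which is a contradiction. So $T=\infty$.

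Hence, on bounded time intervals, the path stays in a compact subset of
$$D^*=\bigcup_{V\text{ accessible}}D_V .$$
By conditions 1 and 2 and Lemma 2.1, $k$ is finite on $D^*$. Subsets of accessible sets are accessible, so each point of $D^*$ has a neighbourhood in $D$ that is a closed box contained in $D^*$. A convex function that is finite at the vertices of a box is bounded above on the box. Therefore $A_t<\infty$ a.s.

To exclude revealing jumps, apply Itô's formula to $\varepsilon(1-e^{-X^i/\varepsilon})$ and let $\varepsilon\downarrow0$. All terms except the drift term vanish in the limit, and we obtain
$$\int_0^t1_{\{X_s^i=0\}}\,b_i^\circ(X_s)\,ds=0 .$$
The integrand is nonnegative. If $V$ is accessible but not sticky, some $b_i^\circ$ with $i\in V$ is positive throughout $D_V$. So the time spent in $D_V$ is zero. If $V$ is sticky, revealing jumps have intensity zero on $D_V$ by condition 3. Thus $P_x(G_t)=1$.

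*Necessity.* If condition 1 fails, or condition 2 fails for $V=\emptyset$, then $k=\infty$ on a nonempty open subset of $D_\emptyset$. Starting there gives $A_t=\infty$. If condition 3 fails for $V=\emptyset$, revealing jumps have positive intensity in $D_\emptyset$.

So assume condition 1, and let $V\ne\emptyset$ be accessible. The set $D_V'=\{y\in D_V:\beta_V(y)<1\}$ is relatively open in $D_V$. It is nonempty, since the coordinates $y_l$ with $l\le m$, $l\notin V$ can be taken small.

Fix $y\in D_V'$ and a small bounded neighbourhood $O$ of $y$ in $D$. We may assume that on $O$ we have $r\le1$, $\beta_V\le1-2\varepsilon$ for some $\varepsilon\in(0,1)$, and $x_l>0$ for $l\le m$, $l\notin V$. Let $\tau$ be the first time at which $X$ jumps or leaves $O$. We claim that
$$P_x(T<\tau)\ge\tfrac12\qquad\text{for all }x\in D_\emptyset\text{ close enough to }y. \tag{A.5}$$

The characteristics are bounded on $O$. So there is $t_0>0$ with $P_x(\tau\le t_0)\le1/4$ for all $x$ near $y$. Before $\sigma=T\wedge\tau\wedge t_0$, the drift of $r_t^\varepsilon$ is
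$$\varepsilon r^{\varepsilon-1}(\beta_V+\varepsilon-1)\le-\varepsilon^2 .$$
Hence $\varepsilon^2E_x\sigma\le r(x)^\varepsilon$, and $P_x(\sigma=t_0)\le1/4$ for $x$ near $y$. This proves (A.5).

On $\{T<\tau\}$ we have $\int_0^Tds/r_s=\infty$. Otherwise the right-hand side of (A.4) would have a finite limit at $T$.

Suppose condition 2 fails for $V$. The kernel of $a$ is constant on $D_V$. It contains a vector $\xi$ such that the affine function $\langle\xi,\delta(\cdot)\rangle$ does not vanish identically on $D_V$. Choose $y\in D_V'$ at which this function is nonzero. We have
$$\langle\xi,a(x)\xi\rangle=\sum_{i\in V}x_i\langle\xi,a^i\xi\rangle\le Cr(x).$$
So (2.3) gives $k\ge\varepsilon'/r$ on a small neighbourhood $O$ of $y$. By (A.5), $A$ becomes infinite in finite time with positive probability.

Finally, suppose $V$ is sticky and condition 3 fails for $V$. By (A.5), the process reaches $D_V$ with positive probability from some interior point. Since $\beta_V\le Cr$, Gronwall's lemma shows that $r$ then stays zero until the next jump. The coordinates $X^l$ with $l\le m$, $l\notin V$ stay positive for a while. So the process spends positive time in $D_V$, where revealing jumps have positive intensity.

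In each case $P_x(G_t)<1$ for some $x\in D_\emptyset$ and some $t<\infty$. Theorem 2.2 completes the proof. ∎

## References

[1] P. Cheridito, D. Filipović and R. L. Kimmel (2007). Market price of risk specifications for affine models: theory and evidence. *J. Financial Econ.* 83.

[2] P. Cheridito, D. Filipović and M. Yor (2005). Equivalent and absolutely continuous measure changes for jump-diffusion processes. *Ann. Appl. Probab.* 15.

[3] A. Cherny and M. Urusov (2006). On the absolute continuity and singularity of measures on filtered spaces: separating times. In *From Stochastic Calculus to Mathematical Finance*. Springer.

[4] C. Coron, S. Méléard and D. Villemonais (2017). Perpetual integrals convergence and extinctions in population dynamics. arXiv:1704.08199.

[5] D. Criens and K. Glau (2018). Absolute continuity of semimartingales. *Electron. J. Probab.* 23.

[6] D. Duffie, D. Filipović and W. Schachermayer (2003). Affine processes and applications in finance. *Ann. Appl. Probab.* 13.

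[7] X. Duhalde, C. Foucart and C. Ma (2014). On the hitting times of continuous-state branching processes with immigration. *Stochastic Process. Appl.* 124. Numbering as in arXiv:1310.7401.

[8] K. B. Erickson and R. A. Maller (2005). Generalised Ornstein–Uhlenbeck processes and the convergence of Lévy integrals. *Séminaire de Probabilités XXXVIII*. Springer.

[9] C. Fontana, A. Gnoatto and G. Szulda (2021). CBI-time-changed Lévy processes for multi-currency modeling. arXiv:2112.02440.

[10] C. Foucart and G. Uribe Bravo (2014). Local extinction in continuous-state branching processes with immigration. *Bernoulli* 20.

[11] J. Jacod and A. N. Shiryaev (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[12] J. Kallsen and J. Muhle-Karbe (2010). Exponentially affine martingales, affine measure changes and exponential moments of affine processes. *Stochastic Process. Appl.* 120.

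[13] N. B. Kammerer and W. Stummer (2010). Some distance bounds of branching processes and their diffusion limits. arXiv preprint.

[14] K. Kawazu and S. Watanabe (1971). Branching processes with immigration and related limit theorems. *Theory Probab. Appl.* 16.

[15] A. E. Kyprianou (2014). *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer.

[16] F. Liese and I. Vajda (1987). *Convex Statistical Distances*. Teubner.

[17] E. Mayerhofer, J. Muhle-Karbe and A. G. Smirnov (2011). A characterization of the martingale property of exponentially affine processes. *Stochastic Process. Appl.* 121.

[18] A. Mijatović and M. Urusov (2012). On the martingale property of certain local martingales. *Probab. Theory Related Fields* 152.

[19] C. M. Newman (1973). On the orthogonality of independent increment processes. In *Topics in Probability Theory*. Courant Institute.

[20] K. Sato (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
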